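\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Og}{\mathrm{O}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nF}[1]{\lVert #1\rVert_{\mathrm F}}
\newcommand{\Yd}{\dot Y}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}

\title{Sharp residual bounds for low-rank orthogonal synchronization\\ at every noise level}
\author{Claude}
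\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
McRae and Boumal proved that, for $p\ge r+2$, the rank-$p$ relaxation of synchronization over $\Og(r)$ has no spurious local minima when the measurements can be fitted exactly. We ask how bad a local minimum can be when they can be fitted only approximately, with no assumption on the graph or on the size of the noise.

Suppose that the measurements are orthogonal matrices, and let $f_*$ be the least mean-square residual of the semidefinite relaxation. For $p\ge r+3$, we show that every second-order critical point has residual at most $\rho(r,p)f_*$, and we find the best constant $\rho(r,p)$ for all such $r$ and $p$. At $p=r+2$ no constant suffices. There the worst residual of a local minimum, as $f_*\to0$, is of order $f_*^{1/2}$ if $r=1$ and of order $f_*^{2/5}$ for every fixed $r\ge2$. For measurements that are not orthogonal, we obtain the same threshold and the same exponents, with constants that we do not optimize.

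The upper bounds come from a family of random tangent directions built from a solution of the semidefinite program. The matching examples are local minima on connected unweighted graphs, obtained by discretizing a diffusion on the Stiefel manifold.
\end{abstract}

\section{Introduction and results}

In orthogonal synchronization, one estimates matrices $Z_1,\dots,Z_n\in\Og(r)$ from measurements of some of the products $Z_i^{}Z_j^\top$. Fast solvers in robotics and computer vision \cite{Rosen,Dellaert} give each unknown a few extra columns and run a local search. McRae and Boumal \cite{MB} showed that two extra columns remove all spurious local minima when the measurements are exact. Their guarantees for noisy measurements require the noise to be small compared with the spectral gap of the measurement graph, and on large sparse graphs that gap can be tiny. We determine what can be guaranteed about the residual of a local minimum without such a condition.

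Section~\ref{sec:setup} states the problem and the sharp bound for three or more extra columns. Section~\ref{sec:critical} treats exactly two extra columns. Section~\ref{sec:additional} covers non-orthogonal measurements and the estimation error.

\subsection{Problem setup and the sharp approximation ratio}\label{sec:setup}

Let $G$ be a graph on $\{1,\dots,n\}$ with a nonempty edge set $E$, in which each edge is listed once. Each edge $(i,j)$ carries a measurement $R_{ij}\in\R^{r\times r}$. For $p\ge r$, write $\St(r,p)=\{x\in\R^{r\times p}:xx^\top=I_r\}$. The rank-$p$ relaxation is
\begin{equation}\label{eq:problem}
\min_{Y\in\St(r,p)^n} f(Y),\qquad f(Y)=\frac1{2|E|}\sum_{(i,j)\in E}\nF{Y_i-R_{ij}Y_j}^2 .
\end{equation}
We call $f(Y)$ the \emph{residual} of $Y$. The case $p=r$ is the original least-squares problem. On feasible points, $f$ is an affine function of the Gram matrix $YY^\top$, so for $p\ge rn$ the problem has the same value as the usual semidefinite (SDP) relaxation. We denote this value by $f_*$. It is a lower bound on the residual at every rank, and in particular on the residual of the ground truth.

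A feasible point is \emph{second-order critical} if the Riemannian gradient vanishes there and the Riemannian Hessian is positive semidefinite. All local minima have this property. The noiseless theorem of \cite{MB} can be stated as follows: if $p\ge r+2$ and $f_*=0$, then $f(Y)=0$ at every second-order critical point. The graph does not appear in this statement, which suggests a question.
\begin{itemize}
\item[\textbf{Q:}] \emph{If some point has a small residual, must every local minimum have a small residual, whatever the graph? How small?}
\end{itemize}
For $p\le r+1$ the answer is no, since spurious local minima occur even with exact measurements \cite{Markdahl21,MB}. For larger $p$, the known Grothendieck-type inequalities \cite{Mei,WangXia} bound $f(Y)-f_*$ by a fraction of the range of the objective. That bound does not tend to zero with $f_*$.

Throughout, $q=p-r$ is the number of extra columns. For $q\ge3$, define
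\begin{equation}\label{eq:rho}
\rho(r,p)=\min_\alpha\ \frac{q+2(r-1)(1-\alpha)^2+\dfrac{r^2(1-\alpha)^4}{2\alpha\,(2+(r-2)\alpha)}}{q-2-2(r-1)\alpha^2},
\end{equation}
where $\alpha$ ranges over the points of $(0,1]$ at which the denominator is positive. Let $\mathsf G_r$ denote $\SO(r)$ if $r\ge2$ and $\{\pm1\}$ if $r=1$.

\begin{theorem}\label{thm:ratio}
Let $p\ge r+3$.
\begin{enumerate}
\item[(a)] On any graph, with any measurements $R_{ij}\in\Og(r)$, every second-order critical point $Y$ of \eqref{eq:problem} satisfies
\[
f(Y)\le\rho(r,p)\,f_* .
\]
\item[(b)] For every $\rho'<\rho(r,p)$ and $\varepsilon>0$, there are a connected simple graph, measurements in $\mathsf G_r$, a local minimum $Y$ of \eqref{eq:problem} and a point $Z\in\Og(r)^n$ with $0<f(Z)\le\varepsilon$ and $f(Y)>\rho' f(Z)$.
\end{enumerate}
\end{theorem}

The competitor $Z$ in (b) has rank $r$. So the best constant is the same whether one compares with the SDP, with the rank-$p$ optimum or with the unrelaxed optimum. It does not improve when the mean-square noise is small.

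For $r=1$ the minimum in \eqref{eq:rho} is at $\alpha=1$. For general $r$ one can substitute $\alpha=1/2$. This gives
\[
\rho(1,p)=\frac{p-1}{p-3},\qquad\qquad \rho(r,p)\le1+\frac{3r+2}{2p-3r-3}\quad\text{if }2p>3r+3 .
\]
Thus, for $0<\epsilon\le1$, rank $O(r/\epsilon)$ brings every second-order critical point within a factor $1+\epsilon$ of the optimal residual. Table~\ref{tab} lists some values.

\begin{table}[t]
\centering
\begin{tabular}{cccccc}
\toprule
 & $p=r+2$ & $p=r+3$ & $p=r+4$ & $p=r+5$ & $p=r+10$\\
\midrule
$r=1$ & $\infty$ & $3.00$ & $2.00$ & $1.67$ & $1.25$\\
$r=2$ & $\infty$ & $5.76$ & $3.00$ & $2.24$ & $1.42$\\
$r=3$ & $\infty$ & $10.15$ & $4.40$ & $2.98$ & $1.60$\\
\bottomrule
\end{tabular}
\caption{The supremum of $f(Y)/f_*$ over all graphs, orthogonal measurements and local minima $Y$, rounded to two decimals.}\label{tab}
\end{table}

\subsection{The critical rank}\label{sec:critical}

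The rank $p=r+2$ suffices for exact measurements, but it does not give a constant factor. The worst residual follows a power law instead. Set
\[
\theta_1=\tfrac12,\qquad\qquad \theta_r=\tfrac25\quad(r\ge2).
\]

\begin{theorem}\label{thm:critical}
Let $p=r+2$.
\begin{enumerate}
\item[(a)] On any graph, with any measurements $R_{ij}\in\Og(r)$, every second-order critical point $Y$ of \eqref{eq:problem} satisfies
\[
f(Y)\le\sqrt{2f_*}\quad\text{if }r=1,\qquad\qquad f(Y)\le4r\,f_*^{2/5}\quad\text{if }r\ge2 .
\]
\item[(b)] There is $c_r>0$ with the following property. For every $\varepsilon\in(0,1]$, there are a connected simple graph, measurements in $\mathsf G_r$, a local minimum $Y$ of \eqref{eq:problem} and a point $Z\in\Og(r)^n$ with $f(Z)\le\varepsilon$ and $f(Y)\ge c_r\varepsilon^{\theta_r}$.
\end{enumerate}
\end{theorem}

Setting $f_*=0$ in Theorems~\ref{thm:ratio}(a) and~\ref{thm:critical}(a) recovers \cite[Theorem~1]{MB}. The quantitative noise bounds of \cite{MB} assume $p>r+2$, and its authors note that their argument is much less robust at $p=r+2$. Theorem~\ref{thm:critical} shows that, as measured by the residual, the landscape itself is less robust at that rank.

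The local minima in both theorems are nondegenerate: the Hessian is positive definite apart from the directions given by global symmetries. The graphs depend on the desired accuracy, and we do not bound their size.

\subsection{Additional results}\label{sec:additional}

Under additive noise the measurements are not orthogonal. The threshold and the exponents are unchanged in that case.

\begin{theorem}\label{thm:general}
For each $r$ there is a constant $C_r$ such that, on any graph and with any measurements $R_{ij}\in\R^{r\times r}$, every second-order critical point $Y$ of \eqref{eq:problem} satisfies
\[
f(Y)\le C_rf_*\quad\text{if }p\ge r+3,\qquad\qquad f(Y)\le C_r\bigl(f_*^{\theta_r}+f_*\bigr)\quad\text{if }p=r+2 .
\]
\end{theorem}

The graph enters only when we convert a residual into an estimation error. Let $\lambda_2$ be the second smallest eigenvalue of the unnormalized Laplacian of $G$. We view $Y$ and $Z$ as matrices with $rn$ rows.

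\begin{corollary}\label{cor:error}
Let $G$ be connected, let $p\ge r+3$, and let $R_{ij}=Z_i^{}Z_j^\top+\Delta_{ij}$ with $Z\in\Og(r)^n$. Then every second-order critical point $Y$ of \eqref{eq:problem} satisfies
\[
1-\frac{\nF{Z^\top Y}^2}{n^2r}\le\frac{(1+\sqrt C)^2}{\lambda_2\,rn}\sum_{(i,j)\in E}\nF{\Delta_{ij}}^2 ,
\]
where $C=\rho(r,p)$ if the measurements are orthogonal and $C=C_r$ in general.
\end{corollary}

Let $\Delta$ be the symmetric block matrix of the errors. For fixed $r$, the right-hand side is $O(\lVert\Delta\rVert_{\mathrm{op}}^2/\lambda_2)$, whereas the bound in \cite{MB} is of order $\lVert\Delta\rVert_{\mathrm{op}}^2/\lambda_2^2$. The corollary is therefore stronger when $\lambda_2$ is small. On well-connected graphs the earlier bound can be much better.

\section{Related work}

\subsection{Benign landscapes for synchronization}

For exact measurements, the problem is that of Kuramoto oscillators on a Stiefel manifold. Markdahl, Thunberg and Gon\c calves \cite{MTG} proved synchronization on all connected graphs for $2p\ge3(r+1)$, and McRae and Boumal \cite{MB} reached the optimal condition $p\ge r+2$. For noisy measurements, a series of papers proves that all second-order critical points are optimal under assumptions on the noise or on the condition number of a dual certificate \cite{BBV,Ling23,MB,REW,McRae,Ling26}. That conclusion is stronger than ours, but it cannot hold for all measurements at a rank independent of $n$ \cite{WW}.

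We use the method of \cite{MB}, which averages the Hessian over a random tangent direction. Giving separate weights to the two components of this direction is also an idea from \cite{MB}, where it serves the complex case. In our notation, the directions of \cite{MB} (real case), \cite{MTG} and \cite{Mei,Ling23} correspond to $\alpha=0$, $\alpha=1/2$ and $\alpha=1$. The sharp constant needs an $\alpha$ that depends on $r$ and $p$. The exponent $2/5$ comes from letting $\alpha$ depend on the residual.

\subsection{Grothendieck-type inequalities}

The closest results that hold for all data are those of Mei, Misiakiewicz, Montanari and Oliveira \cite{Mei}, who built on \cite{Montanari}. In our notation, \cite[Theorem~7]{Mei} states that second-order critical points satisfy
\[
f(Y)\le f_*+\frac{f^{\max}-f_*}{2p/(r+1)-1},
\]
where $f^{\max}$ is the largest value of the objective in the SDP. For $r=1$, Wang and Xia \cite{WangXia} improved the denominator from $p-1$ to $p$ and showed that this is optimal. Liu, Ma and Zhang \cite{LMZ} extended such bounds to other SDPs. For orthogonal measurements we have $f^{\max}\ge r$, so at a fixed rank these error terms stay bounded away from zero as $f_*\to0$.

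The idea of correlating the random direction through an SDP solution is taken from \cite{Mei}. For $r=1$, our upper bounds follow quickly from the resulting covariance inequality (see \cite[Theorem~3.4]{LMZ}), although we have not seen them stated. For $r\ge2$ the same direction gives the ratio $(p-r)/(p-3r)$, which requires $p>3r$ and is never sharp.

\subsection{Stable configurations}

The constant $(p-3)/(p-1)$ appears in the stability inequality of Schoen and Uhlenbeck \cite{SU} for harmonic maps into $S^{p-1}$. Our examples are discrete relatives of stable identity maps, whose study goes back to Smith \cite{Smith}. To verify stability, we separate the tangent fields that come from constant matrices from all the others. On spheres, this separation is used in the extremal examples of \cite{REW,WangXia}. Here we also need the competing point to have a very small residual, and for $r\ge2$ the measurement errors must be correlated with the local minimum in a specific way.

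\section{Key mathematical tools}

\subsection{Weighted graphs and optimality conditions}

In the proofs we allow loops, parallel edges and weights. An edge $e=(i,j)$ has a measurement $R_e$ and a weight $w_e>0$, with $\sum_ew_e=1$. We put
\[
f=\sum_ew_ef_e,\qquad f_e(Y)=\tfrac12\nF{Y_i-R_eY_j}^2=\tfrac12\bigl(r+\nF{R_e}^2\bigr)-\ip{Y_i}{R_eY_j},
\]
where $\ip AB=\tr(AB^\top)$. All our upper bounds on $f(Y)$ hold in this generality.

Write $\sym A=(A+A^\top)/2$. A direction $\Yd$ is tangent at $Y$ if $\sym(\Yd_i^{}Y_i^\top)=0$ for all $i$. Define
\[
B_i=\frac12\sum_{e=(i,j)}w_eR_eY_j+\frac12\sum_{e=(j,i)}w_eR_e^\top Y_j,\qquad\Lambda_i=\sym(B_i^{}Y_i^\top).
\]
The point $Y$ is critical exactly when $B_i=\Lambda_iY_i$ for all $i$. The geodesic with velocity $\Yd$ has acceleration $-\Yd_i^{}\Yd_i^\top Y_i^{}$ in block $i$. Hence half of the Riemannian Hessian is the quadratic form
\begin{equation}\label{eq:hess}
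H(\Yd)=\sum_i\ip{\Lambda_i}{\Yd_i^{}\Yd_i^\top}-\sum_{e=(i,j)}w_e\ip{\Yd_i}{R_e\Yd_j}.
\end{equation}
Note that $\sum_i\tr\Lambda_i=\sum_{e=(i,j)}w_e\ip{Y_i}{R_eY_j}$.

Suppose that the measurements lie in $\mathsf G_r$. Then $f$ is invariant under multiplying all blocks on the right by one element of $\Og(p)$. If $r=2$, it is also invariant under multiplying all blocks on the left by one element of $\SO(2)$. The corresponding tangent directions are
\begin{equation}\label{eq:symmetries}
\Yd_i=Y_iA+\omega JY_i,\qquad A^\top=-A,\quad\omega\in\R,
\end{equation}
where $J$ is the rotation by $\pi/2$ if $r=2$, and $J=0$ otherwise. We call a critical point \emph{nondegenerate} if $H\succeq0$ and $H$ vanishes only on the directions \eqref{eq:symmetries}. By restricting $f$ to a slice transverse to the orbit, one sees that such a point is a local minimum. The implicit function theorem on the slice shows that it persists under small changes of the weights.

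\subsection{Facts about compact groups}

The following standard facts are used only for the lower bounds. Let $E_{kl}=e_k^{}e_l^\top-e_l^{}e_k^\top$.

\begin{enumerate}
\item[(F1)] For a representation $\pi$ of $\SO(d)$, $d\ge2$, the Casimir operator $-\sum_{k<l}d\pi(E_{kl})^2$ acts on the irreducible representation of highest weight $(l_k)$ as $\sum_kl_k(l_k+d-2k)$ \cite{GW}. Its eigenvalues are therefore nonnegative integers, and they are at least $d-1$ on nontrivial irreducibles. For $d\ge4$ the eigenvalue is $d-1$ on $\R^d$ and at least $2(d-2)$ on all other nontrivial irreducibles.
\item[(F2)] (Frobenius reciprocity.) Let a compact group act transitively on the base of an equivariant vector bundle, and let $V$ be a finite-dimensional representation. Equivariant linear maps from $V$ to the $L^2$ sections have continuous values. Evaluation at a point identifies them with the linear maps from $V$ to the fiber that are equivariant under the stabilizer.
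\item[(F3)] Let $X_1,\dots,X_k$ belong to the Lie algebra of a compact Lie group, and let $\tau>0$. There is a random group element $g$ such that $\E\,\pi(g)=\exp\bigl(\tau\sum_ld\pi(X_l)^2\bigr)$ for every finite-dimensional representation $\pi$ \cite{Hunt}. The right-hand side is self-adjoint for unitary $\pi$, so $g$ and $g^{-1}$ have the same law.
\end{enumerate}

\section{Proofs of the upper bounds}\label{sec:upper}

We compare $Y$ with an arbitrary point $Z\in\St(r,m)^n$, $m\ge r$. From $Z$ we build a random tangent direction at $Y$. We then bound the contribution of each edge to the expected Hessian by the residuals of $Y$ and $Z$ on that edge.

For a parameter $\alpha$, we use the notation
\begin{equation}\label{eq:constants}
\begin{gathered}
\beta=1-\alpha,\qquad\kappa=q+2(r-1)\beta^2,\qquad\mu=q-2-2(r-1)\alpha^2,\\
\nu=2r\alpha^2+4\alpha\beta=2\alpha\bigl(2+(r-2)\alpha\bigr),\qquad\eta=\kappa+r^2\beta^4/\nu .
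\end{gathered}
\end{equation}
The quantity $\eta$ is used only for $\alpha\in(0,1]$, where $\nu>0$. With this notation, $\rho(r,p)=\min\eta/\mu$ and
\begin{equation}\label{eq:munu}
\mu+\nu=q-2\beta^2=\kappa-2r\beta^2 .
\end{equation}

\subsection{A family of random tangent directions}

For $x\in\St(r,p)$ and $W\in\R^{r\times p}$, the matrix
\begin{equation}\label{eq:V}
V_x^{c,\beta}(W)=c\,W(I_p-x^\top x)+\beta\,(Wx^\top-xW^\top)x
\end{equation}
is tangent at $x$. In this section $c=1$, and we abbreviate \eqref{eq:V} to
\[
V_x(W)=W(I_p-\alpha x^\top x)-\beta xW^\top x .
\]
For $Q\in\Og(r)$ we have $QV_x(W)=V_{Qx}(QW)$. Let $\Gamma\in\R^{m\times p}$ have independent standard normal entries.

\begin{lemma}\label{lem:cov}
Let $x,x'\in\St(r,p)$ and $z,z'\in\St(r,m)$, and put $M=xx'^\top$ and $N=zz'^\top$. For every real $\alpha$, the matrix $\E\,V_x(z\Gamma)V_{x'}(z'\Gamma)^\top$ equals
\[
\Psi(M,N)=\bigl(p-2\alpha r-2\beta+\alpha^2\nF M^2\bigr)N+\alpha\beta\bigl(NM^\top M+MM^\top N\bigr)+\beta^2\ip MN M .
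\]
In particular, $\Psi(I_r,I_r)=\kappa I_r$.
\end{lemma}

\begin{proof}
For matrices $A$ of the appropriate sizes, $\E\,\Gamma A\Gamma^\top$ and $\E\,\Gamma^\top A\Gamma$ equal $(\tr A)I$, while $\E\,\Gamma A\Gamma$ and $\E\,\Gamma^\top A\Gamma^\top$ equal $A^\top$. Put $T=I_p-\alpha x^\top x$ and $T'=I_p-\alpha x'^\top x'$. The four terms of the product
\[
\bigl(z\Gamma T-\beta x\Gamma^\top z^\top x\bigr)\bigl(T'\Gamma^\top z'^\top-\beta x'^\top z'\Gamma x'^\top\bigr)
\]
have expectations
\[
\tr(TT')N,\qquad-\beta Nx'Tx'^\top,\qquad-\beta xT'x^\top N,\qquad\beta^2\ip MN M .
\]
Now substitute $\tr(TT')=p-2\alpha r+\alpha^2\nF M^2$, $x'Tx'^\top=I_r-\alpha M^\top M$ and $xT'x^\top=I_r-\alpha MM^\top$.
\end{proof}

Our random direction is $\Yd_i=V_{Y_i}(Z_i\Gamma)$. By the lemma, $\E\,\Yd_i^{}\Yd_i^\top=\kappa I_r$. Take polar decompositions $R_e=P_eQ_e$, with $P_e\succeq0$ and $Q_e\in\Og(r)$, and put
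\[
M_e=Y_i(Q_eY_j)^\top,\qquad N_e=Z_i(Q_eZ_j)^\top\qquad\text{for }e=(i,j).
\]
Since $Q_e\Yd_j=V_{Q_eY_j}(Q_eZ_j\Gamma)$, formula \eqref{eq:hess} gives, at a second-order critical point,
\begin{equation}\label{eq:averaged}
0\le\E\,H(\Yd)=\sum_ew_e\ip{P_e}{\kappa M_e-\Psi(M_e,N_e)} .
\end{equation}

\subsection{The contribution of one edge}

Let $M$ and $N$ be $r\times r$ matrices of operator norm at most one. Define
\[
a=r-\tr M,\qquad b=r-\tr N,\qquad u=\tfrac12\bigl(r-\nF M^2\bigr),\qquad v=\tfrac12\nF{I-M}^2 .
\]
Then $a,b\in[0,2r]$, $u,v\ge0$ and $a=u+v$. When $M=xx'^\top$, the term $u$ measures the distance between the row spaces of $x$ and $x'$. To leading order, $v$ measures the rotation within the row space. The matrix $D=2I-M^\top M-MM^\top$ is positive semidefinite and has trace $4u$.

\begin{lemma}\label{lem:edge}
For every real $\alpha$, the quantity $h(M,N)=\kappa\tr M-\tr\Psi(M,N)$ satisfies
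\begin{equation}\label{eq:h}
h=\kappa(b-a)+2\alpha^2u(r-b)+\alpha\beta\ip ND+\beta^2\bigl[2ra-a^2-ab-(r-a)\ip{I-M}{I-N}\bigr].
\end{equation}
For $\alpha\in(0,1]$,
\begin{equation}\label{eq:hbound}
h\ \le\ \kappa b-\mu a-\nu v+2r\beta^2\sqrt{vb}-\beta^2a^2\ \le\ \eta b-\mu a-\beta^2a^2 .
\end{equation}
\end{lemma}

\begin{proof}
In Lemma~\ref{lem:cov}, substitute $\nF M^2=r-2u$, $M^\top M+MM^\top=2I-D$ and $\ip MN=r-a-b+\ip{I-M}{I-N}$. The result is
\[
\tr\Psi=(r-b)(\kappa-r\beta^2-2\alpha^2u)-\alpha\beta\ip ND+\beta^2(r-a)\bigl(r-a-b+\ip{I-M}{I-N}\bigr),
\]
which gives \eqref{eq:h}.

Next, we have $\ip ND\le\tr D=4u$ and $|r-a|\le r$. Also $\nF{I-N}^2\le2b$, so $|\ip{I-M}{I-N}|\le2\sqrt{vb}$. Dropping the nonpositive terms in $ub$ and $ab$, we get
\[
h\le\kappa b-(\kappa-2r\beta^2)a+\nu u+2r\beta^2\sqrt{vb}-\beta^2a^2 .
\]
By \eqref{eq:munu} and $u=a-v$, this is the first inequality in \eqref{eq:hbound}. The second follows from $2r\beta^2\sqrt{vb}\le\nu v+r^2\beta^4b/\nu$.
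\end{proof}

\subsection{Orthogonal measurements}

We prove Theorems~\ref{thm:ratio}(a) and~\ref{thm:critical}(a). Here $P_e=I$, and on the edge $e$ we have $a=f_e(Y)$ and $b=f_e(Z)$. Choose $Z$ with $f(Z)=f_*$. Then \eqref{eq:averaged}, \eqref{eq:hbound} and Jensen's inequality give
\begin{equation}\label{eq:master}
\mu f(Y)+\beta^2f(Y)^2\le\eta f_*\qquad\text{for every }\alpha\in(0,1].
\end{equation}
For $q\ge3$, drop the square and optimize over $\alpha$. This proves Theorem~\ref{thm:ratio}(a).

Let $q=2$ and $r=1$. Then $v=a^2/2$, and for $\alpha=1$ the first inequality in \eqref{eq:hbound} reads $h\le2b-a^2$. Hence $f(Y)^2\le2f_*$.

Let $q=2$ and $r\ge2$, and suppose that $f=f(Y)>0$. Now $\mu$ is negative of order $\alpha^2$, while $\eta$ is of order $1/\alpha$. We take $\alpha=\sqrt{f/(16r)}$, which is less than $1/2$ because $f\le2r$. Then
\[
\mu\ge-\frac f8,\qquad\beta^2\ge\frac14,\qquad\eta\le2r+\frac{r^2}{4\alpha}\le\frac{r^2}\alpha=\frac{4r^{5/2}}{\sqrt f}.
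\]
So \eqref{eq:master} gives $f^{5/2}\le32\,r^{5/2}f_*$, which completes the proof of Theorem~\ref{thm:critical}(a).

\subsection{General measurements}

We prove Theorem~\ref{thm:general}. Again let $f(Z)=f_*$, and let $\alpha\in(0,1]$. Fix an edge $e$, omit it from the subscripts of $P,M,N$, and put $d=\nF{P-I}$. Since $\sym(I-N)\succeq0$, we have $f_e(Z)=d^2/2+\ip P{I-N}\ge d^2/2$. The triangle inequality gives $\sqrt{2b}\le\sqrt{2f_e(Z)}+d$ and $\sqrt{2f_e(Y)}\le\sqrt{2a}+d$. Therefore
\begin{equation}\label{eq:compare}
d^2\le2f_e(Z),\qquad b\le4f_e(Z),\qquad f_e(Y)\le2a+2f_e(Z).
\end{equation}
So it suffices to bound $\bar a=\sum_ew_ea_e$.

The matrix $\sym(\kappa M-\Psi)$ is the difference of two positive semidefinite matrices,
\[
\sym(\kappa I-\Psi)=\tfrac12\E\,(\Yd_i-Q_e\Yd_j)(\Yd_i-Q_e\Yd_j)^\top\qquad\text{and}\qquad\kappa\sym(I-M).
\]
Their traces are $h+\kappa a$ and $\kappa a$. The first inequality in \eqref{eq:hbound}, together with $\kappa\le q+2r$ and $\mu\ge q-2r$, shows that $h+2\kappa a\le C_0(a+b)$ for $C_0=q+7r$. Hence
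\[
\ip P{\kappa M-\Psi}\le h+C_0\,d\,(a+b).
\]
For any $\delta>0$, we have $d(a+b)\le\delta a^2+d^2/\delta+d^2+2rb$. Combining this with \eqref{eq:averaged}, \eqref{eq:hbound} and \eqref{eq:compare} gives
\begin{equation}\label{eq:general}
\sum_ew_e\bigl[\mu a_e+(\beta^2-C_0\delta)a_e^2\bigr]\le\bigl[4\eta+C_0(2/\delta+2+8r)\bigr]f_* .
\end{equation}

If $q\ge3$, take $\alpha=1/(2\sqrt r)$, so that $\mu\ge q/6$, and take $\delta=\mu/(4rC_0)$. As $a_e\le2r$, the left side of \eqref{eq:general} is at least $\mu\bar a/2$. The quantities $\eta/\mu$, $C_0/\mu$ and $1/\delta$ are bounded in terms of $r$ alone. So $\bar a=O_r(f_*)$.

If $q=2$, take $\delta=1/(8C_0)$. For $\alpha\le1/2$, inequality \eqref{eq:general} gives $\mu\bar a+\bar a^2/8\le O_r(f_*/\alpha)$. For $r=1$ we have $\mu=0$, and we take $\alpha=1/2$. For $r\ge2$ and $\bar a>0$ we take $\alpha=\sqrt{\bar a/(32r)}$, so that $\mu\ge-\bar a/16$. In both cases $\bar a=O_r(f_*^{\theta_r})$. This proves Theorem~\ref{thm:general}.

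\subsection{Estimation error}

For Corollary~\ref{cor:error}, put $\widetilde Y_i=Z_i^\top Y_i^{}$. On each edge,
\[
\nF{\widetilde Y_i-\widetilde Y_j}\le\nF{Y_i-R_{ij}Y_j}+\nF{\Delta_{ij}} .
\]
We also have $f(Y)\le Cf(Z)$ and $2|E|f(Z)=\sum_E\nF{\Delta_{ij}}^2$. Hence
\[
\lambda_2\Bigl(rn-\frac1n\nF{Z^\top Y}^2\Bigr)\le\sum_{(i,j)\in E}\nF{\widetilde Y_i-\widetilde Y_j}^2\le(1+\sqrt C)^2\sum_{(i,j)\in E}\nF{\Delta_{ij}}^2 ,
\]
where the first step is the variational characterization of $\lambda_2$. Dividing by $\lambda_2rn$ gives the corollary.

\section{Proofs of the lower bounds}\label{sec:lower}

Throughout this section $q\ge2$. We first work with a continuum of vertices, one for each point of $\cS=\St(r,p)$. The candidate local minimum is $Y(x)=x$, and its competitor is $Z(x)=I_r$. Section~\ref{sec:realize} shows that, for sufficiently symmetric edges, stability has to be checked only on the directions \eqref{eq:V}, and that it passes to finite graphs. Sections~\ref{sec:diffusion} and~\ref{sec:parameters} choose edges on which Lemma~\ref{lem:edge} is nearly an equality.

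\subsection{From continuous models to finite graphs}\label{sec:realize}

Let $\sigma$ be the uniform probability measure on $\cS$. A \emph{model} is a random edge $(x,y,R)\in\cS\times\cS\times\mathsf G_r$ such that $x$ has law $\sigma$ and $(y,x,R^\top)$ has the same law as $(x,y,R)$. Its \emph{transfer operator}
\[
(KF)(x)=\E[RF(y)\mid x]
\]
is self-adjoint on $L^2(\sigma;\R^r)$. We apply it to matrix-valued functions column by column. The group $\Og(r)\times\Og(p)$ acts on $\R^r$-valued functions by $F\mapsto gF(g^\top xg')$, and on $\R^{r\times p}$-valued functions by $F\mapsto gF(g^\top xg')g'^\top$. Let
\[
\cN=\{x\mapsto x\xi+Jx\xi':\ \xi,\xi'\in\R^p\},\qquad F^{c,\beta}(x)=V_x^{c,\beta}(\Gamma),
\]
where $\Gamma$ is now a standard Gaussian $r\times p$ matrix.

\begin{proposition}\label{prop:realize}
Suppose that the transfer operator $K$ of a model commutes with $\Og(r)\times\Og(p)$ and has the following two properties.
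\begin{enumerate}
\item[(i)] It acts as a scalar $k_0$ on constants and as a scalar $k_1$ on $\cN$. On the orthogonal complement of these two spaces, $K\preceq k_2$ for some $k_2$ with $0\le k_2<k_1$.
\item[(ii)] The quadratic form $\cQ_K(c,\beta)=\E\ip{F^{c,\beta}}{(k_1-K)F^{c,\beta}}$ is positive definite. For $r=1$ it is regarded as a form in $c$ alone.
\end{enumerate}
Then there are connected simple unweighted graphs, with measurements in $\mathsf G_r$ and nondegenerate local minima $Y$, on which $f(Y)$ is arbitrarily close to $r(1-k_1)$ and $f(I_r,\dots,I_r)$ is arbitrarily close to $r(1-k_0)$.
\end{proposition}

\begin{proof}
\emph{Step 1: smoothing.} Let $g\in\Og(p)$ have density proportional to $(p+\tr g)^k$ with respect to Haar measure, and put $(A_kF)(x)=\E F(xg)$. This density is a polynomial, is invariant under conjugation and inversion, and vanishes only at $-I$. Averaging it over the stabilizer $\Og(q)$ shows that $A_k$ has a continuous, symmetric, positive kernel $\varphi(x,x')$ of finite rank, with $\int\varphi(x,\cdot)\,d\sigma=1$.

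The operator $A_k$ is a contraction that fixes constants, acts as a scalar on linear functions and commutes with the group action. It converges strongly to the identity as $k\to\infty$. So, for large $k$, the operator $K'=A_kKA_k$ satisfies (i) and (ii), with the same $k_0$ and $k_2$ and with $k_1'$ arbitrarily close to $k_1$.

\emph{Step 2: the directions that could be unstable.} Let $\cW\subset L^2(\sigma;\R^{r\times p})$ be the isotypic component of the irreducible representation $\R^{r\times p}$ of $\Og(r)\times\Og(p)$. It contains the constant functions. By (F2), it is a finite-dimensional space of continuous functions. Both $K'$ and the pointwise projection onto the tangent spaces of $\cS$ commute with the group, so they preserve $\cW$.

The stabilizer of $[I_r\ 0]$ is isomorphic to $\Og(r)\times\Og(q)$. Under this group,
\[
\R^{r\times p}=\mathrm{Sym}(r)\oplus\mathrm{Skew}(r)\oplus\R^{r\times q},
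\]
and the tangent space is the sum of the last two terms. Those two terms are absolutely irreducible and inequivalent, and neither occurs in $\mathrm{Sym}(r)$. (For $r=1$ the middle term is absent, as is $W_2$ below.) By (F2), every tangent field in $\cW$ therefore has the form
\[
F(x)=V_x^{1,0}(W_1)+V_x^{0,1}(W_2),\qquad W_1,W_2\in\R^{r\times p}.
\]
Every invariant bilinear form on $\R^{r\times p}$ is a multiple of the Frobenius inner product. It follows that
\begin{equation}\label{eq:onW}
\ip F{(k_1'-K')F}=\frac1{rp}\sum_{l,l'}\cQ_{K'}\bigl((W_1)_{ll'},(W_2)_{ll'}\bigr)>0\qquad\text{unless }F=0 .
\end{equation}

\emph{Step 3: a finite weighted graph.} Let $\cP$ be the span of the functions $\varphi(\cdot,x)$, the entries of the elements of $\cW$ and the polynomials of degree at most two. This space has finite dimension. By Carath\'eodory's theorem, there are points $x_1,\dots,x_n\in\cS$ and masses $m_i>0$ such that
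\[
\sum_im_i\phi(x_i)\psi(x_i)=\int\phi\psi\,d\sigma\qquad\text{for all }\phi,\psi\in\cP .
\]
Restriction to these points embeds $\cP$ isometrically in $L^2(m)$.

Draw $(x,y,R)$ from the model. Then draw vertices $i$ and $j$ independently, with probabilities $m_i\varphi(x_i,x)$ and $m_j\varphi(x_j,y)$. The random edge $(i,j,R)$ has the same law as $(j,i,R^\top)$, the vertex $i$ has law $m$, and every pair $(i,j)$ has positive probability. The transfer operator of this edge is
\[
(K_mF)(i)=(A_kKF^\sharp)(x_i),\qquad F^\sharp(y)=\sum_jm_j\varphi(x_j,y)F(j).
\]
We have $F^\sharp=A_kF$ if $F\in\cP^r$, and $F^\sharp=0$ if $F\perp\cP^r$. So $K_m$ equals $K'$ on $\cP^r$ and vanishes on its orthogonal complement. Only the mean of $R$ given $(i,j)$ enters $K_m$ and $f$. By Carath\'eodory's theorem again, we may replace each conditional law of $R$ by a finitely supported law on $\mathsf G_r$ with the same mean. This defines a finite weighted multigraph.

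Put $Y_i=x_i$. Then $K_mY=k_1'Y$, so $Y$ is critical, with $\Lambda_i=m_ik_1'I_r\succ0$. Moreover $f(Y)=r(1-k_1')$ and $f(I_r,\dots,I_r)=r(1-k_0)$. By \eqref{eq:hess},
\[
H(F)=\ip F{(k_1'-K_m)F}_{L^2(m)} .
\]

\emph{Step 4: nondegeneracy.} Split a tangent direction as $F=F_1+F_2$, with $F_1\in\cW$ and $F_2\perp\cW$ in $L^2(m)$. The tangent projection and $K_m$ are self-adjoint and preserve $\cW$. So $F_1$ and $F_2$ are tangent, and $H(F)=H(F_1)+H(F_2)$. By \eqref{eq:onW}, $H(F_1)>0$ unless $F_1=0$. The columns of $F_2$ are orthogonal to the constants. By (i), $H(F_2)\ge0$, with equality only if $F_2(x)=xA+JxA'$ for some $p\times p$ matrices $A,A'$.

In that case the entries of $\sym(F_2(x)x^\top)$ belong to $\cP$ and vanish at all the $x_i$, so they vanish on $\cS$. If $r\ne2$, this says that $A$ is skew-symmetric. If $r=2$, replace $x$ by $gx$ for a reflection $g$. Since $g^\top Jg=-J$, the matrices $\sym(xAx^\top)$ and $\sym(JxA'x^\top)$ vanish separately. Thus $A$ is skew-symmetric and $xA'x^\top$ is scalar for every $x$, which forces $A'$ to be scalar. In all cases $F_2$ has the form \eqref{eq:symmetries}, so $Y$ is nondegenerate.

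\emph{Step 5: a simple unweighted graph.} After a small change of the weights and of $Y$, we may assume that the weights are proportional to positive integers $d_e$. The point $Y$ is still nondegenerate, and $\Lambda_i\succeq2\gamma I_r$ for some $\gamma>0$ and all $i$.

Let $\ell$ be a large prime. For each edge $e$, form a list $\Sigma_e$ of $d_e\lfloor\ell^{1/3}\rfloor$ independent uniform elements of $\mathbf Z/\ell$. With probability tending to one, all the chosen elements and their negatives are distinct. By Hoeffding's inequality and a union bound, it also holds with probability tending to one that each nontrivial character of $\mathbf Z/\ell$ has average at most $\gamma$ in modulus on each $\Sigma_e$. Fix lists with both properties.

Replace each vertex $i$ by the fiber $\{i\}\times\mathbf Z/\ell$. For each $e=(i,j)$, $z\in\mathbf Z/\ell$ and $\zeta\in\Sigma_e$, join $(i,z)$ to $(j,z+\zeta)$ with measurement $R_e$. The resulting unweighted graph is simple. It is connected, because $\ell$ is prime and the weighted graph contains every pair $(i,j)$, including the loops. Configurations that are constant on fibers keep their residuals, and the lift of $Y$ is critical.

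The new Hessian splits into two parts. On directions that are constant on fibers, it is the old Hessian. Consider a direction $F$ with mean zero on each fiber, and let $\lVert F_i\rVert^2$ be its mean square on the fiber of $i$. By \eqref{eq:hess} and Parseval's identity,
\[
H(F)\ge2\gamma\sum_i\lVert F_i\rVert^2-\gamma\sum_{e=(i,j)}w_e\lVert F_i\rVert\,\lVert F_j\rVert\ge\gamma\sum_i\lVert F_i\rVert^2 .
\]
So the lift is nondegenerate.
\end{proof}

\subsection{A diffusion model}\label{sec:diffusion}

Lemma~\ref{lem:edge} suggests two kinds of short edges. On the first kind, the row space of $x$ moves and the measurement is exact. On the second kind, the row space is fixed, and $M$ and $N$ are small rotations in \emph{opposite} directions. This makes the Cauchy--Schwarz step in the lemma tight to leading order. We combine the two kinds in a differential operator.

Let $\mathcal C_p$ and $\mathcal C_r$ be the Casimir operators for the actions $x\mapsto xg$ of $\SO(p)$ and $x\mapsto gx$ of $\SO(r)$ on functions on $\cS$. Put $L=\mathcal C_p-\mathcal C_r$. To interpret $L$, regard $x$ as the first $r$ rows of a matrix $O\in\SO(p)$. The Casimir operators of left and right translation on $\SO(p)$ coincide. Among the left generators $E_{kl}$, $k<l$, those with $l\le r$ contribute $\mathcal C_r$, and those with $k>r$ contribute nothing. So $L$ is minus the sum of the squares of the $rq$ generators with $k\le r<l$. Equivalently,
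\begin{equation}\label{eq:L}
L=L_1+\dots+L_r ,
\end{equation}
where $L_k\succeq0$ is the spherical Laplacian in row $k$, on the unit sphere $S^q$ orthogonal to the other rows. The smallest positive eigenvalue of that Laplacian is $q$.

Fix parameters $U>0$, $s\ge0$ and $t>0$. For $r\ge2$, let $\Omega$ range over the matrices $E_{kl}\in\R^{r\times r}$ with $k<l$, and let $\partial_\Omega F(x)=\frac d{d\epsilon}F(e^{\epsilon\Omega}x)|_{\epsilon=0}$. On $\R^r$-valued functions, define
\begin{equation}\label{eq:generator}
\cL=\frac UqL-\frac1{r-1}\sum_\Omega\bigl((s+t)\partial_\Omega-t\Omega\bigr)^2 ,
\end{equation}
where $\Omega$ acts by multiplying the values. For $r=1$, we take $s=0$ and define $\cL=(U/q)L+t^2\Pi$, where $\Pi$ is the projection onto even functions. In both cases $\cL$ is symmetric, commutes with $\Og(r)\times\Og(p)$ and preserves the polynomials of degree at most any given bound. Put
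\[
\lambda=U+s^2 .
\]

For $\tau>0$, the operator $e^{-\tau\cL}$ is the transfer operator of a model. For $r\ge2$, consider the representation $(\pi(g,R)F)(O)=RF(g^\top O)$ of $\SO(p)\times\SO(r)$. By construction, $\cL$ is a positive combination of operators $-d\pi(X)^2$. Take $(g,R)$ from (F3), take $O$ uniform and independent of it, and let $x$ and $y$ be the first $r$ rows of $O$ and $g^\top O$. For $r=1$, draw $(x,y)$ from the heat kernel of $e^{-\tau UL/q}$. Draw an independent sign $R$ with mean $e^{-\tau t^2}$, and use the edge $(x,Ry,R)$.

The next two lemmas correspond to the two hypotheses of Proposition~\ref{prop:realize}.

\begin{lemma}\label{lem:spectrum}
The operator $\cL$ acts as $t^2$ on constants and as $\lambda$ on $\cN$. Suppose that $r=1$ or that
\begin{equation}\label{eq:gap}
q(t^2-s^2)+(q+2r-4)U>0 .
\end{equation}
Then, for some $\lambda'>\lambda$, we have $\cL\succeq\lambda'$ on the orthogonal complement of these two spaces.
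\end{lemma}

\begin{proof}
For $r=1$, this follows because $L$ is at least $2(q+1)$ on spherical harmonics of degree two or more.

Let $r\ge2$. The operator $\mathcal C_{\mathrm{tot}}=-\sum_\Omega(\partial_\Omega-\Omega)^2$ is the Casimir operator of the action $F\mapsto gF(g^\top x)$ of $\SO(r)$. Expanding the squares and using $-\sum_\Omega\Omega^2=(r-1)I_r$, we find
\begin{equation}\label{eq:casimirs}
\cL=\frac UqL+\frac{s(s+t)\,\mathcal C_r+t(s+t)\,\mathcal C_{\mathrm{tot}}}{r-1}-st .
\end{equation}
The operators $L$, $\mathcal C_r$ and $\mathcal C_{\mathrm{tot}}$ commute and have an orthonormal basis of joint polynomial eigenfunctions. Their eigenvalues are $(0,0,r-1)$ on constants and $(q,r-1,0)$ on $\cN$, which proves the first claim. All their eigenvalues are nonnegative integers, so the eigenvalues of $\cL$ have no finite accumulation point. It remains to show that a nonconstant joint eigenfunction $F\notin\cN$ has $\cL$-eigenvalue greater than $\lambda$.

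Suppose first that $\mathcal C_rF\ne0$. By (F1), the $\mathcal C_r$-eigenvalue is at least $r-1$. Consider the joint eigenspace of $L$ and $\mathcal C_r$, among scalar functions, that contains the entries of $F$. The group $\Og(r)$ acts nontrivially on it. Reflections generate $\Og(r)$ and are conjugate to each other, so this space contains a nonzero function that is odd in the first row. By \eqref{eq:L}, the $L$-eigenvalue is at least $q$. So \eqref{eq:casimirs} gives an $\cL$-eigenvalue of at least $\lambda$, and equality requires $LF=qF$ and $\mathcal C_{\mathrm{tot}}F=0$.

If these two equations hold, then $F(gx)=gF(x)$ for $g\in\SO(r)$. Hence $\mathcal C_rF=(r-1)F$ and $\mathcal C_pF=(p-1)F$. The vectors of $\R^p$ fixed by the stabilizer $\SO(q)$ form a space of dimension $r$, so (F1) and (F2) show that $F$ is linear. Write $F(x)=\sum_lA_lxe_l$. Each $A_l$ commutes with $\SO(r)$ and so lies in the span of $I_r$ and $J$. Thus $F\in\cN$.

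Suppose now that $\mathcal C_rF=0$. Then $\partial_\Omega F=0$ for all $\Omega$, and $\cL F=(U/q)\mathcal C_pF+t^2F$. The function $F$ is not constant. It is not linear either, since $\mathcal C_r=r-1$ on linear functions. By (F1), its $\mathcal C_p$-eigenvalue is at least $2(p-2)$. Finally, the inequality $2(p-2)U/q+t^2>\lambda$ is exactly \eqref{eq:gap}.
\end{proof}

\begin{lemma}\label{lem:form}
Put $S=(s+t)(s+(r-1)t)$ and $\cQ(c,\beta)=\frac1r\E\ip{F^{c,\beta}}{(\cL-\lambda)F^{c,\beta}}$. For every real $\alpha$, in the notation \eqref{eq:constants},
\begin{equation}\label{eq:Q1}
\cQ(1,\beta)=\kappa t^2-\mu\lambda-\nu s^2+2r\beta^2st .
\end{equation}
Consequently,
\begin{equation}\label{eq:Q2}
\cQ(c,\beta)=\bigl[q(t^2-s^2)-(q-2)U\bigr]c^2+2(r-1)U(c-\beta)^2+2S\beta^2 .
\end{equation}
\end{lemma}

\begin{proof}
Write $F=F^{1,\beta}$ and $Y(x)=x$. We have $\E\lVert F\rVert^2=\kappa r$ and $\ip Y{\cL Y}=\lambda r$, so
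\[
r\cQ(1,\beta)=\E\ip F{\cL F}-\kappa\ip Y{\cL Y}.
\]
Consider one of the terms $-d\pi(X)^2$ of $\cL$, and write $\pi(e^{\epsilon X})F=R_\epsilon F(y_\epsilon)$. For any smooth function $F'$,
\[
\ip{F'}{-d\pi(X)^2F'}=\lim_{\epsilon\to0}2\epsilon^{-2}\bigl(\lVert F'\rVert^2-\ip{F'}{\pi(e^{\epsilon X})F'}\bigr).
\]
Apply this to $F$ and to $Y$. By Lemma~\ref{lem:cov}, the term contributes $\lim2\epsilon^{-2}h(M,N)$, where $M=x(R_\epsilon y_\epsilon)^\top$ and $N=R_\epsilon^\top$. We evaluate this limit with \eqref{eq:h}.

For each of the $rq$ generators in $L$, we have $M=I-(1-\cos\epsilon)e_k^{}e_k^\top$ and $N=I$. So $b=0$, and both $a$ and $u$ equal $\epsilon^2/2+O(\epsilon^4)$. The limit is $-\kappa+\nu+2r\beta^2=-\mu$. With the weight $U/q$, these generators contribute $-r\mu U$ in total.

For each of the $r(r-1)/2$ matrices $\Omega$, we have $y_\epsilon=e^{\epsilon(s+t)\Omega}x$ and $R_\epsilon=e^{-\epsilon t\Omega}$. So $M=e^{-\epsilon s\Omega}$ and $N=e^{\epsilon t\Omega}$, which gives $u=0$ and $D=0$. To second order,
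\[
a=\epsilon^2s^2,\qquad b=\epsilon^2t^2,\qquad\ip{I-M}{I-N}=-2\epsilon^2st .
\]
With the weight $1/(r-1)$, these generators contribute $r[\kappa t^2-(\mu+\nu)s^2+2r\beta^2st]$ in total. For $r=1$, the term $t^2\Pi$ contributes $\kappa t^2$ instead, because $F$ is even and $Y$ is odd.

Adding the contributions gives \eqref{eq:Q1}. Substituting \eqref{eq:constants} and using homogeneity gives \eqref{eq:Q2}.
\end{proof}

Let $K=e^{-\tau\cL}$. Under the assumption of Lemma~\ref{lem:spectrum}, hypothesis (i) of Proposition~\ref{prop:realize} holds for every $\tau>0$, with $k_0=e^{-\tau t^2}$ and $k_1=e^{-\tau\lambda}$. The entries of $F^{c,\beta}$ are polynomials of degree at most two, and $\cL$ is bounded on those. Hence
\begin{equation}\label{eq:taylor}
\cQ_K(c,\beta)=\tau r\,\cQ(c,\beta)+O\bigl(\tau^2(c^2+\beta^2)\bigr).
\end{equation}
The implied constant depends only on $r$, $p$ and an upper bound for $U$, $s$ and $t$. For $r=1$ we set $\beta=0$ here and in what follows.

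\subsection{Choice of the parameters}\label{sec:parameters}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}(b)]
Write $\rho=\rho(r,p)$. We will find $U$ and $s$ with $\lambda=\rho$ such that, for every $t>1$, the form $\cQ$ is positive definite and Lemma~\ref{lem:spectrum} applies. This suffices. Indeed, by \eqref{eq:taylor}, Proposition~\ref{prop:realize} then applies for all small $\tau$. As $\tau\to0$, the two residuals $r(1-e^{-\tau\rho})$ and $r(1-e^{-\tau t^2})$ tend to zero and their ratio tends to $\rho/t^2$. This exceeds $\rho'$ when $t$ is close to $1$.

For $r=1$, take $U=\rho=q/(q-2)$. Then $\cQ(c,0)=q(t^2-1)c^2$, as required.

Let $r\ge2$. The ratio $\eta/\mu$ tends to infinity as $\alpha\to0$ and as $\mu\to0$. If $\alpha=1$ is admissible, the ratio has positive derivative there, because $\eta'(1)=0$ and $\mu'(1)<0$. So the minimum is attained at some $\alpha_*\in(0,1)$ with $\mu(\alpha_*)>0$. Put
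\[
\beta_*=1-\alpha_*,\qquad s=\frac{r\beta_*^2}{\nu(\alpha_*)},\qquad U=\rho-s^2 .
\]
The right-hand sides of \eqref{eq:Q1} and \eqref{eq:Q2} agree at $c=1$ for every real $U$, so we may use both before knowing that $U>0$. First take $t=1$. Completing the square in \eqref{eq:Q1} gives, for $\alpha$ near $\alpha_*$,
\[
\cQ(1,1-\alpha)=(\eta-\rho\mu)-\nu\Bigl(s-\frac{r\beta^2}\nu\Bigr)^2 .
\]
The function $\eta-\rho\mu$ is nonnegative near $\alpha_*$ and vanishes at $\alpha_*$. So both terms vanish to second order there, and the polynomial $\alpha\mapsto\cQ(1,1-\alpha)$ has a double root at $\alpha_*$. By \eqref{eq:Q2}, the vanishing of its derivative and of its value give
\begin{equation}\label{eq:double}
(r-1)\alpha_*U=\beta_*S,\qquad\qquad q(1-s^2)=\bigl(q-2-2(r-1)\alpha_*\bigr)U .
\end{equation}
The first equation shows that $U>0$. It follows that, at $t=1$,
\[
\cQ(c,\beta)=2\bigl((r-1)U+S\bigr)(\beta-\beta_*c)^2\ge0 .
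\]
Increasing $t$ adds positive multiples of both $c^2$ and $\beta^2$ to \eqref{eq:Q2}. So $\cQ$ is positive definite for $t>1$. Finally, by the second equation in \eqref{eq:double}, the left side of \eqref{eq:gap} is at least $\bigl(2(q-2)+2(r-1)\beta_*\bigr)U>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:critical}(b)]
Now $q=2$. Take $U=1$, and let $\delta>0$ be small. All implied constants depend only on $r$.

For $r=1$, take $t=\delta$. Then $\cQ(c,0)=2\delta^2c^2$. By \eqref{eq:taylor}, Proposition~\ref{prop:realize} applies when $\tau$ is a small constant times $\delta^2$. It gives graphs with $f(Y)\asymp\tau\asymp\delta^2$ and $f(Z)\asymp\tau t^2\asymp\delta^4$.

For $r\ge2$, take $s=\delta$ and $t=\delta^3$. Condition \eqref{eq:gap} holds, and $S=\delta^2+r\delta^4+O(\delta^6)$. By \eqref{eq:Q2}, the matrix of $\cQ$ has positive trace of order one, and its determinant is
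\[
4\bigl[(r-1)(S+t^2-s^2)+S(t^2-s^2)\bigr]=4\bigl(r(r-1)-1\bigr)\delta^4+O(\delta^6).
\]
So its smallest eigenvalue is positive and of order $\delta^4$. By \eqref{eq:taylor}, Proposition~\ref{prop:realize} applies when $\tau$ is a small constant times $\delta^4$. It gives graphs with
\[
f(Y)\asymp\tau\asymp\delta^4,\qquad\qquad f(Z)\asymp\tau t^2\asymp\delta^{10}.
\]
To finish, take $\delta$ to be a small constant times $\varepsilon^{1/4}$ if $r=1$, and a small constant times $\varepsilon^{1/10}$ if $r\ge2$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BBV} A.~S. Bandeira, N.~Boumal and V.~Voroninski, ``On the low-rank approach for semidefinite programs arising in synchronization and community detection,'' in \emph{Proc.\ COLT}, 2016.

\bibitem{Dellaert} F.~Dellaert, D.~M. Rosen, J.~Wu, R.~Mahony and L.~Carlone, ``Shonan rotation averaging: global optimality by surfing $SO(p)^n$,'' in \emph{Proc.\ ECCV}, 2020.

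\bibitem{GW} R.~Goodman and N.~R. Wallach, \emph{Symmetry, Representations, and Invariants}. Springer, 2009.

\bibitem{Hunt} G.~A. Hunt, ``Semi-groups of measures on Lie groups,'' \emph{Trans.\ Amer.\ Math.\ Soc.}, vol.~81, 1956.

\bibitem{Ling23} S.~Ling, ``Solving orthogonal group synchronization via convex and low-rank optimization: tightness and landscape analysis,'' \emph{Math.\ Program.}, vol.~200, 2023.

\bibitem{Ling26} S.~Ling, ``Improved global landscape guarantees for low-rank factorization in synchronization,'' arXiv:2601.20292.

\bibitem{LMZ} Z.~Liu, B.~Ma and J.~Zhang, ``The Grothendieck landscape for a class of SDPs,'' arXiv:2612.40367.

\bibitem{Markdahl21} J.~Markdahl, ``Synchronization on Riemannian manifolds: multiply connected implies multistable,'' \emph{IEEE Trans.\ Automat.\ Control}, vol.~66, 2021.

\bibitem{MTG} J.~Markdahl, J.~Thunberg and J.~Gon\c calves, ``High-dimensional Kuramoto models on Stiefel manifolds synchronize complex networks almost globally,'' \emph{Automatica}, vol.~113, 2020.

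\bibitem{McRae} A.~D. McRae, ``Benign landscapes for synchronization on spheres via normalized Laplacian matrices,'' arXiv:2503.18801.

\bibitem{MB} A.~D. McRae and N.~Boumal, ``Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs,'' \emph{SIAM J.\ Optim.}, vol.~34, 2024. arXiv:2307.02941.

\bibitem{Mei} S.~Mei, T.~Misiakiewicz, A.~Montanari and R.~I. Oliveira, ``Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality,'' in \emph{Proc.\ COLT}, 2017. Theorem numbers refer to arXiv:1703.08729.

\bibitem{Montanari} A.~Montanari, ``A Grothendieck-type inequality for local maxima,'' arXiv:1603.04064.

\bibitem{REW} F.~Rakoto Endor and I.~Waldspurger, ``Benign landscape for Burer--Monteiro factorizations of MaxCut-type semidefinite programs,'' arXiv:2411.03103.

\bibitem{Rosen} D.~M. Rosen, L.~Carlone, A.~S. Bandeira and J.~J. Leonard, ``SE-Sync: a certifiably correct algorithm for synchronization over the special Euclidean group,'' \emph{Int.\ J.\ Robot.\ Res.}, vol.~38, 2019.

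\bibitem{SU} R.~Schoen and K.~Uhlenbeck, ``Regularity of minimizing harmonic maps into the sphere,'' \emph{Invent.\ Math.}, vol.~78, 1984.

\bibitem{Smith} R.~T. Smith, ``The second variation formula for harmonic mappings,'' \emph{Proc.\ Amer.\ Math.\ Soc.}, vol.~47, 1975.

\bibitem{WW} I.~Waldspurger and A.~Waters, ``Rank optimality for the Burer--Monteiro factorization,'' \emph{SIAM J.\ Optim.}, vol.~30, 2020.

\bibitem{WangXia} H.~Wang and Y.~Xia, ``Sharp curvature guarantees and a cost-rank threshold for positive semidefinite optimization over products of spheres,'' arXiv:2612.34824.

\end{thebibliography}
\end{document}
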